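\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{A Coin-Tossing Proof that Conservative Planning\\
is Probably Approximately Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stern and Juba showed that an agent can learn, from a modest number of
successful executions, an action model that never yields a faulty plan and
that solves most new problems. We give a short, self-contained proof of their
theorem, with its stated constants. When the executions are read in order,
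only a bounded number of them concern a problem that the agent cannot yet
solve. We toss a fair coin at each of these, and bound the probability of a
single event from above and from below. The proof does not count action
models, and it uses no union bound or cited tail inequality. It also removes
the dependence of the sample size on the number of values a state variable
can take.
\end{abstract}

\section{Introduction}

A classical planner has to be told when each action may be used and what it
does. If this information is missing and mistakes are too costly to permit
experiments, the agent must infer it from executions that have already
succeeded. \citet{sj} proposed a cautious way of doing so: whatever was true
every time an action was used is treated as a precondition of that action.

Their main theorem concerns a domain with actions $A$ and state variables
$\X$, each variable having at most $d$ values. It states that, given
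\begin{equation}\label{eq:original}
m\ \ge\ \frac{(2\ln d)|A|}{\epsilon}\Big(|\X|+\log\frac{2|A|}{\delta}\Big)
\end{equation}
independent trajectories, the resulting planner returns only valid plans and,
with confidence $1-\delta$, solves all but an $\epsilon$ fraction of new
problems. Throughout, $\log$ is taken to base $2$.

The original proof separates frequent actions from rare ones, defines a notion
of an ``adequate'' action model, and takes a union bound over the inadequate
models. The simplest later analysis that we know of, due to \citet{jls},
drops the first step. It still defines adequacy, counts the possible models,
takes a union bound over them, and converts adequacy into the ability to solve
problems.

In this paper we dispense with these steps. We follow only the models that the
learner actually builds, as \citet{valiant} did for Boolean formulas, and we
work directly with the probability of finding no plan. The whole probabilistic
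argument is then one estimate about fair coins (Lemma~\ref{lem:coins}). It
proves the theorem with $\ln 2$ in place of $\ln d$.
Section~\ref{sec:related} describes where the ingredients come from.

\section{Problem Definition}

We use the SAS$^+$ formalism \citep{bn}. There is a finite set $\X$ of
variables, each with a finite set of values, and $d$ is the size of the
largest of these sets. A \emph{partial state} is a set of assignments $x=v$
with at most one for each variable, and a \emph{state} has exactly one for
each variable.

An \emph{action model} gives each of its actions two partial states, a
precondition and an effect. The action is \emph{applicable} in the states that
contain its precondition. Applying it writes the assignments of its effect
into the state and leaves the other variables alone. The \emph{true} model has
a finite nonempty set $A$ of actions, with preconditions $\pre(a)$ and effects
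$\eff(a)$ that are hidden from the agent.

\begin{definition}[Trajectory]
A trajectory of a model is a sequence
$\tuple{s_0,a_1,s_1,\ldots,a_\ell,s_\ell}$, with $\ell\ge0$, such that in this
model each $a_j$ is applicable in $s_{j-1}$ and leads to $s_j$. Its
\emph{triplets} are the steps $\tuple{s_{j-1},a_j,s_j}$.
\end{definition}

A \emph{problem} is a pair $\Pi=\tuple{s_I,s_G}$ of a state and a partial
state. A trajectory \emph{solves} $\Pi$ if $s_0=s_I$ and $s_G\subseteq
s_\ell$, and its actions then form a \emph{plan} for $\Pi$. In safe model-free
planning the agent receives $\Pi$ and a set $\T$ of true trajectories. Any
plan it returns must be a plan for $\Pi$ in the true model.

\section{Conservative Planning}

Let $A(\T)$ be the set of actions occurring in $\T$, and let $\T(a)$ be the
set of triplets in $\T$ with action $a$. The model $M(\T)$ learned by
\citet{sj} has the actions $A(\T)$, with preconditions and effects
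\[
\pre_\T(a)=\bigcap_{\tuple{s,a,s'}\in\T(a)}s,
\qquad
\eff_\T(a)=\bigcup_{\tuple{s,a,s'}\in\T(a)}(s'\setminus s).
\]
Their \emph{conservative model-free planner} runs a sound and complete
classical planner on $M(\T)$. Thus it returns a plan of $M(\T)$ if there is
one, and reports failure otherwise.

\begin{theorem}[Safety]\label{thm:safe}
If an action $a$ is applicable in a state $t$ in $M(\T)$, then it is
applicable in $t$ in the true model, and it leads to the same state in both.
\end{theorem}

\begin{proof}
Every $\tuple{s,a,s'}\in\T(a)$ satisfies $\pre(a)\subseteq s$ and
$s'\setminus s=\eff(a)\setminus s$. Taking the intersection and the union
over $\T(a)$, respectively, gives
\begin{equation}\label{eq:identity}
\pre(a)\subseteq\pre_\T(a),
\qquad
\eff_\T(a)=\eff(a)\setminus\pre_\T(a).
\end{equation}
Since $\pre_\T(a)\subseteq t$, the true precondition holds in $t$, and the
effects that $M(\T)$ omits already hold in $t$.
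\end{proof}

\begin{corollary}\label{cor:plans}
The trajectories of $M(\T)$ are exactly the true trajectories whose triplets
$\tuple{s,a,s'}$ all satisfy $a\in A(\T)$ and $\pre_\T(a)\subseteq s$. In
particular, every returned plan is a true plan, and no plan is lost when $\T$
grows.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:safe} to each step. Enlarging $\T$ can only add actions
and shrink preconditions.
\end{proof}

\section{Learning to Perform Safe Planning}

It remains to bound how often the planner reports failure. The guarantee is
relative to the distribution that supplies the observations.

\begin{definition}[Safe Model-Free Learning-to-Plan]\label{def:task}
Fix $\epsilon,\delta\in(0,1)$ and a distribution $D$ over pairs
$\tuple{\Pi,T}$ in which $T$ is a true trajectory solving $\Pi$. A planner is
given independent draws $\tuple{\Pi_1,T_1},\ldots,\tuple{\Pi_m,T_m}$ from $D$.
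It \emph{succeeds} if it returns only true plans and, with probability at
least $1-\delta$ over these draws, its probability of finding no plan for a
fresh problem from $D$ is at most $\epsilon$.
\end{definition}

\subsubsection*{Remarks on the task formulation}

This is the task of \citet{sj}. Nothing is assumed about $D$. The trajectories
may be arbitrarily long, and the steps within a trajectory may depend on each
other in any way.

\subsubsection*{Analysis of learning}

Let $k=|A|(|\X|+1)$. The second assertion below is Theorem~2 of \citet{sj}.

\begin{theorem}\label{thm:main}
The conservative model-free planner succeeds whenever
\begin{equation}\label{eq:new}
m\ \ge\ \frac{2\ln2}{\epsilon}\Big(k+\log\frac1\delta\Big).
\end{equation}
It also succeeds whenever $m$ satisfies \eqref{eq:original}.
\end{theorem}

\noindent\textbf{Proof Outline.}
Reveal the draws one per round, and let $M_i=M(\{T_1,\ldots,T_i\})$ for
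$0\le i\le m$. Call a model \emph{bad} if, with probability greater than
$\epsilon$, it has no plan for a problem drawn from $D$. Call round $i$ a
\emph{miss} if $M_{i-1}$ has no plan for $\Pi_i$. Lemma~\ref{lem:misses} says
that there are few misses, and Lemma~\ref{lem:coins} deduces that $M_m$ is
unlikely to be bad.

\begin{lemma}\label{lem:misses}
Every sequence of draws has at most $k$ misses.
\end{lemma}

\begin{proof}
If round $i$ is a miss, then $T_i$ is not a trajectory of $M_{i-1}$. By
Corollary~\ref{cor:plans}, adding $T_i$ either introduces a new action or
deletes an assignment from the precondition of an old one. Each action is
introduced at most once, and then has at most $|\X|$ assignments to lose.
\end{proof}

\begin{lemma}\label{lem:coins}
$\Pr[M_m\text{ is bad}\,]\le 2^k(1-\epsilon/2)^m$.
\end{lemma}

\begin{proof}
Toss an independent fair coin at each miss. Let $B_i$ be the event that $M_i$
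is bad and no head appears in the first $i$ rounds. We claim that
\[
2^{-k}\,\Pr[M_m\text{ is bad}]\ \le\ \Pr[B_m]\ \le\ (1-\epsilon/2)^m .
\]
For the left inequality, fix any draws for which $M_m$ is bad. At most $k$
coins are tossed, so all of them are tails with probability at least $2^{-k}$.

For the right inequality, note that $B_i\subseteq B_{i-1}$ because no plan is
ever lost. Fix any outcome of the first $i-1$ rounds in which $B_{i-1}$ holds.
Since $M_{i-1}$ is bad and $\Pi_i$ is a fresh draw, round $i$ is a miss with
probability greater than $\epsilon$, and so produces a head with probability
greater than $\epsilon/2$. Hence $\Pr[B_i]\le(1-\epsilon/2)\Pr[B_{i-1}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Returned plans are true plans by Corollary~\ref{cor:plans}. Under
\eqref{eq:new}, Lemma~\ref{lem:coins} gives
$\Pr[M_m\text{ is bad}]\le 2^ke^{-\epsilon m/2}\le\delta$, which is the first
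assertion. The right side of \eqref{eq:original} equals
\[
\frac{2\ln d}{\epsilon}\Big(k+|A|\log\frac{|A|}{\delta}\Big),
\]
so \eqref{eq:original} implies \eqref{eq:new} when $d\ge2$. When $d=1$ there
is only one state, and the empty plan solves every problem.
\end{proof}

\subsection{Unsolvable Instances and Limited Planners}

The two extensions given by \citet{sj} carry over. Suppose that a random
problem is solvable with probability $\mu>0$, and that we observe trajectories
for $m$ solvable problems. Apply Theorem~\ref{thm:main} to the distribution
conditioned on solvability. Under \eqref{eq:new}, with confidence $1-\delta$,
the planner solves an unconditioned problem with probability at least
$\mu(1-\epsilon)$. The same holds if ``solvable'' is replaced throughout by
``solved by the planner that supplies the trajectories.''

\section{Related Work}\label{sec:related}

The proof draws on earlier work in both action model learning and
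computational learning theory.

\paragraph{Safe action model learning.}
The algorithm, the task, the safety theorem and the bound \eqref{eq:original}
are due to \citet{sj}. Their analysis and those of \citet{jls} for lifted
actions and \citet{mordoch} for conditional effects all use the Occam argument
\citep{occam}, a union bound over the possible models. Even a single learned
precondition can be any of $d^{|\X|}$ states, so such a count introduces a
factor $\ln d$. The count also needs care. The original proof allows
$d^{|\X|}$ preconditions per action, whereas there can be $(d+1)^{|\X|}$, since
a variable may be left unconstrained. For grounded Boolean domains, the bound
of \citet{jls} has leading term $(2\ln3)|A||\X|/\epsilon$, so as stated it
does not imply \eqref{eq:original}. A tighter count would recover
\eqref{eq:original}, and for $d=2$ would give better constants than
\eqref{eq:new}. The advantage of the present proof is that it needs neither a
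count nor an intermediate notion of adequacy, and $d$ plays no part in it.

The identity in \eqref{eq:identity} is a variant of Lemma~8 of \citet{aineto},
which has the intersection of the observed post-states in place of $\eff(a)$.
They also use it to prove safety.

\paragraph{Learning from positive examples.}
The strategy of our proof is that of \citet{valiant} for CNF formulas with
bounded clause size. There, each mistake deletes a clause, the error never
increases, and a separate tail bound for Bernoulli trials finishes the
argument. Lemma~\ref{lem:coins} replaces both the comparison with Bernoulli
trials and the tail bound. Its coins are an elementary form of the standard
exponential-moment method, since a run with $j$ misses shows no head with
probability $2^{-j}$. Bounds of the same order as \eqref{eq:new} are known for
general closure algorithms \citep{darnstadt,hanneke}, by longer arguments, and
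we claim no novelty for that order of growth.

\paragraph{Mistake bounds.}
Lemma~\ref{lem:misses} is the textbook bound of $n+1$ mistakes for learning a
conjunction over $n$ variables \citep{mitchell}, applied to each action.
\citet{walsh} and \citet{mehta} bound the mistakes of agents that learn action
models interactively. \citet{littlestone} converts any mistake bound into a
PAC guarantee by selecting among the intermediate hypotheses. No selection is
needed here, because the last model keeps all the plans of the earlier ones.

\section{Conclusions}

The guarantee for conservative model-free planning rests on two facts: the
learned model never loses a plan, and it misses at most $|A|(|\X|+1)$ of the
problems it is shown. Tossing a coin at each miss turns these facts into the
theorem of Stern and Juba, with a sample size that does not depend on the
number of values per variable. Lemma~\ref{lem:coins} uses nothing else about
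planning. A natural next step is to identify the richer action languages whose
safe learners have these two properties with a small bound on the misses.

\begin{thebibliography}{99}

\bibitem[Aineto and Scala(2024)]{aineto}
D.~Aineto and E.~Scala.
Action model learning with guarantees.
arXiv:2404.09631, 2024.

\bibitem[B\"ackstr\"om and Nebel(1995)]{bn}
C.~B\"ackstr\"om and B.~Nebel.
Complexity results for SAS$^+$ planning.
\emph{Computational Intelligence}, 11(4), 1995.

\bibitem[Blumer et~al.(1987)]{occam}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Darnst\"adt(2015)]{darnstadt}
M.~Darnst\"adt.
The optimal PAC bound for intersection-closed concept classes.
\emph{Information Processing Letters}, 115(4), 2015.

\bibitem[Hanneke(2016)]{hanneke}
S.~Hanneke.
Refined error bounds for several learning algorithms.
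\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1512.07146.

\bibitem[Juba et~al.(2021)]{jls}
B.~Juba, H.~S. Le, and R.~Stern.
Safe learning of lifted action models.
In \emph{KR}, 2021. Extended version, arXiv:2107.04169.

\bibitem[Littlestone(1989)]{littlestone}
N.~Littlestone.
From on-line to batch learning.
In \emph{COLT}, 1989.

\bibitem[Mehta et~al.(2011)]{mehta}
N.~Mehta, P.~Tadepalli, and A.~Fern.
Autonomous learning of action models for planning.
In \emph{NIPS}, pages 2465--2473, 2011.

\bibitem[Mitchell(1997)]{mitchell}
T.~M. Mitchell.
\emph{Machine Learning}. McGraw-Hill, 1997.

\bibitem[Mordoch et~al.(2024)]{mordoch}
A.~Mordoch, E.~Scala, R.~Stern, and B.~Juba.
Safe learning of PDDL domains with conditional effects.
Extended version, arXiv:2403.15251, 2024.

\bibitem[Stern and Juba(2017)]{sj}
R.~Stern and B.~Juba.
Efficient, safe, and probably approximately complete learning of action models.
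In \emph{IJCAI}, 2017. arXiv:1705.08961.

\bibitem[Valiant(1984)]{valiant}
L.~G. Valiant.
A theory of the learnable.
\emph{Communications of the ACM}, 27(11):1134--1142, 1984.

\bibitem[Walsh and Littman(2008)]{walsh}
T.~J. Walsh and M.~L. Littman.
Efficient learning of action schemas and web-service descriptions.
In \emph{AAAI}, 2008.

\end{thebibliography}
\end{document}
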